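\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\oV}{\overline V}
\newcommand{\oQ}{\overline Q}
\newcommand{\uV}{\underline V}
\newcommand{\uQ}{\underline Q}
\newcommand{\Reg}{\mathrm{Regret}(T)}
\DeclareMathOperator{\tr}{tr}
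\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Minimax Causal Reinforcement Learning\\ for Every Spectrum of Confounded Observational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logged trajectories can reduce the regret of online reinforcement learning even when they are confounded. For linear confounded MDPs of dimension $d$ and horizon $H$, Wang, Yang and Wang proved regret $\widetilde O(\Delta_H\sqrt{d^3H^4K})$ over $K$ episodes, where $\Delta_H$ is an information gain. We determine the optimal rate.

The rate is an explicit function $\cR$ of the eigenvalues of the observational feature covariances. We give a polynomial-time algorithm with regret $\widetilde O(\cR+d^{9/2}H^2\cR^2/K)$, and we prove a lower bound $\Omega(\min\{\cR,K\})$ for every feasible spectrum, up to a constant in the feasibility condition. The bounds match up to logarithms once either $K$ or the observational coverage exceeds a polynomial in $d$ and $H$. If $m$ directions are uncovered and the others are well covered, the minimax regret is $m\sqrt{H^3K}$. The best earlier bound, for unconfounded data, was $\sqrt{dmH^3K}$. If $n$ trajectories cover all directions equally, the minimax regret is $dH^2K/\sqrt{n+HK}$. In the worst case, one online episode is therefore worth $H$ confounded trajectories.
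\end{abstract}

\section{Introduction}

An agent that learns by intervening often starts with a log of someone else's decisions. Those decisions may have depended on variables that the agent will never see online. Wang, Yang and Wang \cite{wyw} modeled this situation as a confounded Markov decision process (MDP) with linear structure. Their deconfounded optimistic value iteration (DOVI) pools $n$ observational trajectories with the online data through the backdoor adjustment. Their main result, \cite[Theorem 3.5]{wyw}, bounds its regret over $T=HK$ steps by
\begin{equation}\label{eq:dovi}
\widetilde O\bigl(\Delta_H\sqrt{d^3H^3T}\bigr),\qquad
\Delta_H=\frac{1}{\sqrt{dH^2}}\sum_{h=1}^H\bigl(\log\det(I+G_h^{-1}A_h)\bigr)^{1/2}.
\end{equation}
Here $G_h$ is the identity plus the Gram matrix of the observational features at step $h$, and $A_h$ is the Gram matrix of the online features. This bound shows that the log helps. Two obstacles arise when one asks exactly how much.

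\begin{itemize}
\item If the log leaves only $m$ directions uncovered, the regret should scale with $m$ alone. But the same log is used to evaluate many value functions, each of which depends on the log. A uniform confidence ellipsoid handles this dependence at a cost polynomial in $d$. Even for a fixed value function, the usual ellipsoid has radius of order $\sqrt d$.
\item Sharp dependence on $H$ rests on the fact that the conditional variances of the optimal value function sum to $O(H^2)$ along a trajectory. This fails for a behavior policy that sees the confounder. Observational trajectories therefore cannot be analyzed as extra online episodes.
\end{itemize}

\vskip4pt\noindent{\bf Contribution.}
Let $\lambda_{h,1}\le\dots\le\lambda_{h,d}$ be the eigenvalues of $\EE[G_h]$, and let $H_h=H-h+1$. We define
\begin{equation}\label{eq:R}
\cR=\cR(\lambda)=\min_{m\in\{0,\dots,d\}^H}\Biggl\{\Bigl(K\sum_{h=1}^H H_h^2m_h^2\Bigr)^{1/2}
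+K\sum_{h=1}^H H_h\Bigl(\sum_{i>m_h}\frac1{\lambda_{h,i}}\Bigr)^{1/2}\Biggr\}.
\end{equation}
The first term is the cost of learning the $m_h$ least covered directions online. The second is the cost of trusting the log in the other directions.
\begin{itemize}
\item We propose Spectral DOVI, whose regret is $\widetilde O(\cR+d^{9/2}H^2\cR^2/K)$ for all $n$ and $K$ (Theorem \ref{thm:upper}). It runs in polynomial time and does not need to know the spectrum. With a simple safeguard it also keeps the guarantee \eqref{eq:dovi}, up to logarithms and an additive $H^2$ (Corollary \ref{cor:safe}).
\item We prove the lower bound $\Omega(\min\{\cR,K\})$ for every spectrum, including spectra that vary with $h$ (Theorem \ref{thm:lower}). Hence $\cR$ is the minimax regret, up to logarithms, whenever the average regret $\cR/K$ is at most $d^{-9/2}H^{-2}$. We do not determine the minimax regret outside this range.
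\end{itemize}
Table \ref{tab} lists three special cases. The main tool is a multilevel estimator that evaluates an adaptively chosen, decreasing sequence of value functions on one observational sample with only logarithmic loss.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & no data & uniform coverage, $n\ge HK$ & $m$ uncovered directions, $n$ large\\
\midrule
DOVI \cite{wyw} & $d^{3/2}H^2\sqrt K$ & $d^{3/2}H^2K/\sqrt n$ & $d\sqrt m\,H^2\sqrt K$\\
HYRULE \cite{tfw} (unconfounded) & $dH^{3/2}\sqrt K$ & $d^{3/2}H^{3/2}K/\sqrt n$ & $\sqrt{dm}\,H^{3/2}\sqrt K$\\
This paper (upper and lower) & $dH^{3/2}\sqrt K$ & $dH^2K/\sqrt n$ & $mH^{3/2}\sqrt K$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the worst-case regret, up to logarithms. The optimal rate in the first column is due to \cite{voql,he,zgs}.}\label{tab}
\end{table}

\vskip4pt\noindent{\bf Related Work.}
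For online linear MDPs \cite{jin}, the rate $d\sqrt{H^3K}$ is attained after a polynomial burn-in by \cite{voql,he}, and the lower bound is due to \cite{zgs}. We borrow rarely updated monotone value functions and variance-weighted regression from \cite{he}, and uncertainty-dependent weights from \cite{zg}. The online part of our hard instance follows \cite{zgs}.

Combining unconfounded offline data with online exploration is studied in \cite{song,wp,tfw}, and, for linear mixture MDPs under environment shift, in \cite{zs}. The sharpest regret bound we know for linear MDPs is that of HYRULE, by Tan, Fan and Wei \cite{tfw}. We compare with it in \S\ref{sec:theory}. For linear bandits, Chandak, Tkachuk, Tan and Szepesv\'ari \cite{chandak} recently improved the rate $\sqrt{dmK}$ of \cite{vijayan} to $m\sqrt K$, with matching lower bounds under partial and uniform coverage. They have a fixed action set and Gaussian noise, and they divide the offline data among logarithmically many elimination phases. Our value functions change about $dH$ times, so such a division would lose a polynomial factor.

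Our multilevel estimator adapts the difference estimators that Woodruff and Zhou \cite{wz} developed for adversarially robust streaming. It is also related to multilevel Monte Carlo \cite{giles}. Splitting a value function into a reference and a small remainder goes back to \cite{sidford,zzj}.

\section{Confounded Reinforcement Learning}\label{sec:model}

\noindent{\bf Confounded MDP.}
We use the model of \cite{wyw}. At step $h\in[H]$, a confounder $w_h\sim\widetilde{\mathcal P}_h(\cdot\mid s_h)$ is drawn. After an action $a_h\in\mathcal A$, the reward is $r_h=r_h(s_h,a_h,w_h)\in[0,1]$ and the next state is $s_{h+1}\sim\mathcal P_h(\cdot\mid s_h,a_h,w_h)$. Offline, actions come from a behavior policy $\nu_h(\cdot\mid s_h,w_h)$. Online, the confounder is hidden. Before episode $k$ the agent selects a policy $\pi^k$, and it then draws $a_h^k\sim\pi^k_h(\cdot\mid s^k_h)$. Let $V^\pi_h$ be the value function of a policy that ignores the confounders, and let $V_h^*,Q_h^*$ be the optimal value functions among such policies. The regret is
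\[
\Reg=\sum_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\bigr),\qquad T=HK.
\]

\vskip4pt\noindent{\bf Sampling Protocol.}
The $n$ observational trajectories are i.i.d. The environment may choose $s_1^k$ adversarially from the earlier online episodes, but it has no direct access to the observational sample. Our proof uses these two conventions, whereas the martingale analysis in \cite{wyw} does not need them.

\vskip4pt\noindent{\bf Notation.}
We write $(\PP_hf)(s,a)$ and $(\BB_hf)(s,a)$ for the expectations of $f(s_{h+1})$ and $r_h+f(s_{h+1})$ given $s_h=s$ and $\mathrm{do}(a_h=a)$. We set $\Var_hf=\PP_hf^2-(\PP_hf)^2$. All value functions vanish at step $H+1$, and maxima over actions are assumed to be attained. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $\clip(x;a,b)$ is the point of $[a,b]$ nearest to $x$.

\section{Algorithm and Theory for Partially Observed Confounder}

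\subsection{Algorithm}\label{sec:alg}

\noindent{\bf Backdoor Adjustment and Linearity.}
We make Assumptions 3.1 and 3.3 of \cite{wyw}.

\begin{assumption}[Backdoor Criterion]\label{as:back}
The observational data record a part $u_h$ of $w_h$. Given $s_h$, it satisfies the backdoor criterion \cite{pearl} for the effect of $a_h$ on the reward and the next state.
\end{assumption}

\begin{assumption}[Linear Confounded MDP]\label{as:lin}
Given $(s_h,a_h,u_h)$, the next state has law $\langle\phi_h(s_h,a_h,u_h),\mu_h(\cdot)\rangle$ and the reward has mean $\phi_h(s_h,a_h,u_h)^\top\theta_h$. Here $\phi_h\in\RR^d$, $\|\phi_h\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\sum_{i=1}^d\|\mu_{i,h}\|_1^2\le d$.
\end{assumption}

As in \cite{wyw}, the agent knows $\phi_h$ and the adjusted feature $\psi_h(s,a)=\EE[\phi_h(s,a,u_h)\mid s_h=s]$. Write $\mu_hf=\int f\,\mathrm d\mu_h$, so that $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$. Assumption \ref{as:lin} and the backdoor adjustment \cite[Propositions 3.2 and 3.4]{wyw} give
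\begin{equation}\label{eq:lin}
\begin{aligned}
&\text{offline:}&&\EE[f(s_{h+1})\mid\phi_h]=\phi_h^\top\mu_hf,&&\EE[r_h\mid\phi_h]=\phi_h^\top\theta_h,\\
&\text{online:}&&\PP_hf=\psi_h^\top\mu_hf,&&\BB_hf=\psi_h^\top(\theta_h+\mu_hf).
\end{aligned}
\end{equation}
The upper bound uses the two assumptions only through \eqref{eq:lin} and the norm bounds. We write $\phi_h^i$ for the feature of observational trajectory $i$, and $\psi_h^k=\psi_h(s_h^k,a_h^k)$. With $C_h=\EE[\phi_h^i(\phi_h^i)^\top]$, the numbers $\lambda_{h,i}$ in \eqref{eq:R} are the eigenvalues of $I+nC_h$.

For a confidence level $\zeta\in(0,1)$ and a large absolute constant $C_0$, set
\[
\iota=\Bigl\lceil C_0\log\frac{2dH(K+n)}{\zeta}\Bigr\rceil,\quad L=dH\iota,\quad N=d^2L\iota,\quad\beta=6\sqrt N,\quad\eta=\frac1{\beta\sqrt H},\quad J=\lceil\log_2L\rceil.
\]
The first $n_0=\lceil n/2\rceil$ trajectories form the \emph{pilot sample}. From the others we form, for each level $j=0,\dots,J$, a supply of $2^j$ \emph{batches} of $\ell_j=\lfloor(n-n_0)/((J+1)2^j)\rfloor$ trajectories each. All batches are disjoint.

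\vskip4pt\noindent{\bf Reference Value Function.}
We pool the pilot sample with the online data as DOVI does:
\begin{align*}
\Lambda_h^k&=\iota I+\sum_{i\le n_0}\phi_h^i(\phi_h^i)^\top+\sum_{\tau<k}\psi_h^\tau(\psi_h^\tau)^\top,\qquad b_h^k(s,a)=\|\psi_h(s,a)\|_{(\Lambda_h^k)^{-1}},\\
\widehat\mu_h^kf&=(\Lambda_h^k)^{-1}\Bigl(\sum_{i\le n_0}\phi_h^if(s_{h+1}^i)+\sum_{\tau<k}\psi_h^\tau f(s_{h+1}^\tau)\Bigr).
\end{align*}
Define $\widehat\theta_h^k$ in the same way with the rewards as responses. Let $\widehat\PP_h^kf=\psi_h^\top\widehat\mu_h^kf$ and $\widehat\BB_h^kf=\psi_h^\top(\widehat\theta_h^k+\widehat\mu_h^kf)$.

An \emph{epoch} starts at $k=1$ and whenever some $\det\Lambda_h^k$ exceeds twice its value at the start of the current epoch. There are at most $1+dH\log_2(1+K)\le L$ epochs. Let $\oQ_h^0=H_h$. At the start of an epoch we set, for $h=H,\dots,1$,
\begin{equation}\label{eq:ref}
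\oQ_h^k=\clip\bigl(\widehat\BB_h^k\oV_{h+1}^k+\beta H_hb_h^k;\,0,\,\oQ_h^{k-1}\bigr),\qquad\oV_h^k=\max_a\oQ_h^k(\cdot,a).
\end{equation}
In other episodes the reference $\oQ^k,\oV^k$ is unchanged. Thus $\oV^k$ is nonincreasing in $k$. In every episode we also compute
\begin{equation}\label{eq:low}
\uQ_h^k=\clip\bigl(\widehat\BB_h^k\uV_{h+1}^k-\beta H_hb_h^k;\,0,\,H_h\bigr),\qquad\uV_h^k=\max_a\uQ_h^k(\cdot,a).
\end{equation}

\vskip4pt\noindent{\bf Spectral Split.}
Let $\hR$ be the value of \eqref{eq:R} at the eigenvalues of the matrices $\Lambda_h^1$, and let $m$ be a minimizer. It can be found by dynamic programming over $h$ and the integer $\sum_hH_h^2m_h^2\le d^2H^3$. Let $\Pi_h$ be the projection onto the top $d-m_h$ eigenvectors of $\Lambda_h^1$. Set
\[
Z_h=\Pi_h(\Lambda_h^1)^{-1},\qquad t_h=\sqrt{\tr Z_h},\qquad M=\Bigl(\sum_hH_h^2m_h^2\Bigr)^{1/2},\qquad\bar m_h=\max\{m_h,1\}.
\]
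Then $\hR=M\sqrt K+K\sum_hH_ht_h$.

\vskip4pt\noindent{\bf Multilevel Estimation.}
The batches provide a \emph{hint} $g_h^k$ for the vector $\Pi_h(\theta_h+\mu_h\oV_{h+1}^k)$, together with a radius $e_h^k$. At steps with $m_h=d$ we set $g_h^k=0$ and $e_h^k=0$. The rest of this construction concerns the other steps, if there are any.

For a response $y$ observed on each trajectory, let $\widetilde\omega=(\Lambda_h^1)^{-1}\sum_{i\le n_0}\phi_h^iy^i$ be its pilot estimate. Its \emph{corrected estimate} from a batch $\mathcal I$ is
\begin{equation}\label{eq:corr}
\Pi_h\widetilde\omega+\frac{n_0}{|\mathcal I|}\sum_{i\in\mathcal I}Z_h\phi_h^i\bigl(y^i-(\phi_h^i)^\top\widetilde\omega\bigr),
\end{equation}
where the second term is omitted if $\mathcal I$ is empty. We measure the size of a sequence of functions $f=(f_h)_h$ by the linear functionals
\[
D_h(f)=\frac1{H_ht_h^2}\sum_{i\le n_0}\|Z_h\phi_h^i\|^2f_{h+1}(s_{h+1}^i),\qquad
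D(f)=\frac{\sum_hH_ht_hD_h(f)}{\sum_hH_ht_h}.
\]
Since $\sum_{i\le n_0}\|Z_h\phi_h^i\|^2\le\tr(Z_h\Lambda_h^1Z_h)=t_h^2$, both lie in $[0,1]$ when $0\le f_{h+1}\le H_h$.

We keep checkpoints $U^0\ge\dots\ge U^J$, all initially equal to $\oV^0$. We also keep vectors $g_{h,j}$. The vector $g_{h,0}$ is the corrected estimate for $y=r_h+\oV_{h+1}^0(s_{h+1})$ from the level-$0$ batch, and the others start at zero. At the start of each epoch, after \eqref{eq:ref}, we perform the following update.
\begin{enumerate}
\item Let $j$ be the least index in $[J-1]$ with $D(U^j-\oV^k)>2^{-j}$. If there is none, let $j=J$.
\item Set $U^j,\dots,U^J$ equal to $\oV^k$, and set $g_{h,l}=0$ for all $l>j$ and all $h$.
\item Open an unused batch of level $j$. For each $h$, let $g_{h,j}$ be the corrected estimate from this batch for $y=(U_{h+1}^{j-1}-U_{h+1}^j)(s_{h+1})$.
\end{enumerate}
Put $D_{h,0}=1$ and $D_{h,j}=D_h(U^{j-1}-U^j)$ for $j\ge1$. Throughout the epoch, $g_h^k=g_{h,0}-\sum_{j\ge1}g_{h,j}$, and $e_h^k$ is the least integer power of two that is at least
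\begin{equation}\label{eq:rad}
\iota^3H_h\Bigl(t_h\sum_{j=0}^J\sqrt{2^jD_{h,j}}+L\beta t_h^2\Bigr).
\end{equation}

\vskip4pt\noindent{\bf Weighted Regression.}
Let $\cT_h^k=\{\tau<k:e_h^\tau=e_h^k\}$ be the set of earlier episodes with the same radius. Let $\alpha_h^k=\bar m_h/(e_h^k)^2$, or $\alpha_h^k=0$ if $m_h=d$. We regress on these episodes and shrink toward the hint:
\begin{equation}\label{eq:wls}
\begin{aligned}
\Sigma_h^k&=\frac{I}{dH_h^2}+\alpha_h^k\Pi_h+\sum_{\tau\in\cT_h^k}\frac{\psi_h^\tau(\psi_h^\tau)^\top}{(\sigma_h^\tau)^2},\\
\omega_h^k&=(\Sigma_h^k)^{-1}\Bigl(\alpha_h^kg_h^k+\sum_{\tau\in\cT_h^k}\frac{\psi_h^\tau\,(r_h^\tau+\oV_{h+1}^k(s_{h+1}^\tau))}{(\sigma_h^\tau)^2}\Bigr).
\end{aligned}
\end{equation}
With all functions evaluated at $(s_h^k,a_h^k)$, the weights are given by
\begin{equation}\label{eq:sigma}
\begin{aligned}
\widehat v_h^k&=\Bigl[\widehat\PP_h^k(\oV_{h+1}^k)^2-\clip(\widehat\PP_h^k\oV_{h+1}^k;0,H_h)^2+N\,\widehat\PP_h^k(\oV_{h+1}^k-\uV_{h+1}^k)^2+4N\beta H_h^2b_h^k\Bigr]_+,\\
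(\sigma_h^k)^2&=1+\widehat v_h^k+(|\cT_h^k|+1)\,(e_h^k/\bar m_h)^2+NH_h\|\psi_h^k\|_{(\Sigma_h^k)^{-1}}.
\end{aligned}
\end{equation}

\vskip4pt\noindent{\bf Optimistic Value Function.}
For $h=H,\dots,1$, we set
\begin{equation}\label{eq:Q}
\begin{aligned}
F_h^k&=\psi_h^\top\omega_h^k+4\iota\sqrt{\bar m_h}\,\|\psi_h\|_{(\Sigma_h^k)^{-1}}-\widehat\PP_h^k(\oV_{h+1}^k-V_{h+1}^k)+\eta\beta H_hb_h^k,\\
Q_h^k&=\clip\bigl(F_h^k;\,\oQ_h^k-\eta H_h,\,\oQ_h^k\bigr),\qquad V_h^k=\max_aQ_h^k(\cdot,a).
\end{aligned}
\end{equation}
The clipping forces $0\le\oV_h^k-V_h^k\le\eta H_h$ at every state. This includes states that appear in the log but are never visited online.

\begin{algorithm}[ht]
\caption{Spectral DOVI}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observational data, features $\phi_h$ and $\psi_h$, number of episodes $K$, confidence level $\zeta$.
\STATE Form the pilot sample and the batches. Compute the spectral split and the vectors $g_{h,0}$.
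\FOR{$k=1,\dots,K$}
\STATE If an epoch starts, update the reference by \eqref{eq:ref}, and then the checkpoints, hints and radii.
\STATE Compute $\uV^k$ by \eqref{eq:low}, and $Q^k$ by \eqref{eq:wls} and \eqref{eq:Q}.
\STATE Play the greedy policy $\pi^k$ of $Q^k$, and record the weights \eqref{eq:sigma}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For finite $\mathcal A$, the running time is polynomial in $d,H,K,n$ and $|\mathcal A|$.

\subsection{Theory}\label{sec:theory}

\begin{theorem}[Regret of Spectral DOVI]\label{thm:upper}
There are absolute constants $C_0,c$ such that, under Assumptions \ref{as:back} and \ref{as:lin}, for all $n\ge0$ and $K\ge1$, Algorithm \ref{alg} satisfies
\[
\Reg\le\iota^{c}\Bigl(\cR+d^{9/2}H^2\,\frac{\cR^2}{K}\Bigr)
\]
with probability at least $1-\zeta$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:upper}.
\end{proof}

For an array $\lambda$ with $1\le\lambda_{h,1}\le\dots\le\lambda_{h,d}$, let $\mathfrak M(\lambda)$ be the class of instances, including behavior policies, that satisfy Assumptions \ref{as:back} and \ref{as:lin} and in which the $i$-th smallest eigenvalue of $I+nC_h$ is at least $\lambda_{h,i}$ for all $h,i$. Since $\tr C_h\le1$, this class is empty unless $\sum_i(\lambda_{h,i}-1)\le n$ for all $h$.

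\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge7$, and suppose $\sum_i(\lambda_{h,i}-1)\le n/12$ for all $h$. For every algorithm there is an instance in $\mathfrak M(\lambda)$, with three states and a fixed initial state, on which
\[
\EE[\Reg]\ge2^{-11}\min\{\cR(\lambda),K\}.
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:lower}.
\end{proof}

\vskip4pt\noindent{\bf Interpretation of $\cR$.}
The function $\cR$ is nonincreasing in $\lambda$ and is at least $(n+1)^{-1/2}$. Taking $\zeta=1/(2HK(n+1))$ therefore turns Theorem \ref{thm:upper} into a bound in expectation over $\mathfrak M(\lambda)$. Under the conditions of Theorem \ref{thm:lower}, we obtain
\[
\inf_{\text{algorithm}}\ \sup_{\mathfrak M(\lambda)}\ \EE[\Reg]=\widetilde\Theta\bigl(\cR(\lambda)\bigr)\qquad\text{whenever }\cR(\lambda)\le K/(d^{9/2}H^2).
\]
The condition holds for every spectrum if $K\ge d^{11}H^7$, as the choice $m_h=d$ shows. It holds for every $K$ if all $\lambda_{h,i}\ge d^{10}H^8$, as the choice $m_h=0$ shows.

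If all $\lambda_{h,i}\asymp n/d$, then $\cR\asymp dH^2K/\sqrt{n+HK}$. The upper estimate follows from the same two choices. For the lower estimate, either $m_h\ge d/2$ or $m_h<d/2$ holds at half or more of the steps $h\le\lceil H/2\rceil$.

\vskip4pt\noindent{\bf Comparison with DOVI.}
The factor $\Delta_H$ depends on the realized run. Its worst-case counterpart is
\[
\overline\Delta_H=\frac1{\sqrt{dH^2}}\sum_{h=1}^H\ \max_{A\succeq0,\ \tr A\le K}\bigl(\log\det(I+(I+nC_h)^{-1}A)\bigr)^{1/2}.
\]

\begin{proposition}\label{prop:cmp}
For every spectrum, $\cR\le3\,\overline\Delta_H\sqrt{d^2H^3T}$.
\end{proposition}

The worst-case leading term thus improves on \eqref{eq:dovi} by a factor of order at least $\sqrt d$. By Table \ref{tab}, the factor can be as large as $d\sqrt H$. On a particular run, or during the burn-in, \eqref{eq:dovi} may still be the smaller bound. One algorithm attains both.

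\begin{corollary}[Safeguarded Version]\label{cor:safe}
Under the assumptions of Theorem \ref{thm:upper}, there is an algorithm, also of polynomial running time, such that with probability at least $1-4\zeta$,
\[
\Reg\le\iota^{c}\Bigl(\min\bigl\{\cR+d^{9/2}H^2\cR^2/K,\ \Delta_H\sqrt{d^3H^3T}\bigr\}+H^2\Bigr).
\]
Here $c$ is an absolute constant, and $\Delta_H$ is computed from all $n$ trajectories and the $K$ episodes played.
\end{corollary}
\begin{proof}
Proposition \ref{prop:cmp} and Corollary \ref{cor:safe} are proved in \S\ref{pf:cmp}.
\end{proof}

\vskip4pt\noindent{\bf Comparison with HYRULE.}
For unconfounded data, \cite{tfw} splits the state-action space into two parts, whose features span subspaces of dimensions $d_{\rm on}$ and $d_{\rm off}$. If the offline covariance is at least $1/c_{\rm off}$ on the second subspace, their regret bound after a burn-in is
\[
\widetilde O\bigl(\sqrt{d_{\rm on}dH^3K}+c_{\rm off}K\sqrt{dH^3/n}\bigr).
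\]
When the features span $\RR^d$, we have $d-d_{\rm off}\le d_{\rm on}$. Choosing $m_h=d-d_{\rm off}$ in \eqref{eq:R} then gives
\[
\cR\le d_{\rm on}\sqrt{H^3K}+H^2K\sqrt{c_{\rm off}d_{\rm off}/n}.
\]
Our first term is smaller by the factor $\sqrt{d/d_{\rm on}}$. Since $\tr C_h\le1$ implies $d_{\rm off}\le c_{\rm off}$, our second term is at most $\sqrt{H/d}$ times theirs. For $H\gg d$ their second term can be smaller than ours. Theorem \ref{thm:lower} under uniform coverage shows that it cannot then hold for confounded data.

\section{Algorithm and Theory for Unobserved Confounder}

The upper bound extends to a frontdoor model in which no part of $w_h$ is recorded.

\begin{assumption}[Linear Frontdoor Model]\label{as:front}
In both settings we observe an intermediate state $\tilde s_h\sim\langle\gamma_h(s_h,a_h),\overline\mu_h(\cdot)\rangle$, independent of $w_h$ given $(s_h,a_h)$. The next state is drawn from $\langle\varrho_h(s_h,\tilde s_h,w_h),\mu_h(\cdot)\rangle$, and $r_h=\gamma_h(s_h,a_h)^\top\theta_h$. The features and parameters obey the norm bounds of Assumption \ref{as:lin}. The agent knows $\gamma_h$, and it knows $\EE[\varrho_h\mid s_h,a_h,\tilde s_h]$ under both the offline and the online law. Finally, $s_h$ is a function of $\tilde s_h$.
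\end{assumption}

The last condition is an addition to the model of \cite[\S4]{wyw}. It makes the transition to the pair $(s_h,\tilde s_h)$ linear. In tabular models it can be arranged by relabeling the intermediate states.

\begin{corollary}
Under Assumption \ref{as:front}, run Algorithm \ref{alg} on the sequence $s_1,\tilde s_1,\dots,s_H,\tilde s_H$. Then Theorem \ref{thm:upper} holds with horizon $2H$. The offline features defining $\cR$ are $\gamma_h$ at step $2h-1$ and $\EE[\varrho_h\mid s_h,a_h,\tilde s_h]$ at step $2h$.
\end{corollary}
\begin{proof}
At odd steps, \eqref{eq:lin} holds with both features equal to $\gamma_h$. Even steps have one action and zero reward. There \eqref{eq:lin} holds by the tower property, with the offline and online conditional means of $\varrho_h$ as features. Online, $w_h$ is independent of $(a_h,\tilde s_h)$ given $s_h$, so the online feature is a function of $\tilde s_h$. All these features have norm at most one.
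\end{proof}

\section{Mechanism of Reusing Confounded Observational Data}

This section gives intuition and is not used in the proofs.

\subsection{Dependence on the Dimension}
For a fixed value function, least squares estimates the covered coordinates with Euclidean error about $H_ht_h$. Giving each of the $L$ references its own share of the data would multiply this error by $\sqrt L$. But the references decrease, so a drop of size $2^{-j}$ occurs at most $2^j$ times, and its variance is proportional to $2^{-j}$. A fraction $2^{-j}$ of the data thus estimates it to full accuracy. Each reference differs from $\oV^0$ by a sum of $J$ such drops. The remainder $\oV^k-V^k$ is small enough that a covering argument for it costs nothing at leading order.

\subsection{Dependence on the Horizon}
Under a policy that ignores the confounder, $V_h^*(s_h)$ is a supermartingale. Its conditional variance is therefore $O(H)$ per step on average. A behavior policy that sees the confounder can leave states in which the online agent would be trapped. Along its trajectories, $V_h^*$ can move by order $H$ at every step, which gives variance of order $H^2$. The backdoor adjustment removes the bias of these samples but leaves this variance. The ratio of the two variances explains the effective sample size $n+HK$.

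\begin{thebibliography}{99}\small
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{voql} A.~Agarwal, Y.~Jin and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
\bibitem{chandak} K.~Chandak, V.~Tkachuk, X.~Tan and C.~Szepesv\'ari. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem{he} J.~He, H.~Zhao, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem{jin} C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem{pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, 2009.
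\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F.~Yang and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{song} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A.~Bagnell, A.~Krishnamurthy and W.~Sun. Hybrid RL: Using both offline and online data can make RL efficient. \emph{ICLR}, 2023.
\bibitem{tfw} K.~Tan, W.~Fan and Y.~Wei. Hybrid reinforcement learning breaks sample size barriers in linear MDPs. \emph{NeurIPS}, 2024.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{vijayan} S.~Vijayan, A.~Suggala, K.~Shanmugam and S.~Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. Preprint, 2025.
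\bibitem{wp} A.~Wagenmaker and A.~Pacchiano. Leveraging offline data in online reinforcement learning. \emph{ICML}, 2023.
\bibitem{wyw} L.~Wang, Z.~Yang and Z.~Wang. Provably efficient causal reinforcement learning with confounded observational data. arXiv:2006.12311, 2020.
\bibitem{wz} D.~P.~Woodruff and S.~Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. \emph{FOCS}, 2021.
\bibitem{zs} Z.~Zhang and S.~R.~Sinclair. Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994, 2026.
\bibitem{zzj} Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem{zg} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
\bibitem{zgs} D.~Zhou, Q.~Gu and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
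\end{thebibliography}

\appendix

\section{Proof of Main Result}

We write $x\lesssim y$ if $x\le\iota^cy$ for an absolute constant $c$. Set
\[
\kappa=d^{9/2}H^2,\qquad B=\hR+\kappa\hR^2/K.
\]
Each of $N$, $L\beta$, $N\beta\sqrt H$, $\beta^2/\eta$, $H\sqrt{N\beta}$ and $H^2$ is $\lesssim\kappa$.

By taking $C_0$ large, we may assume that $\iota$ exceeds any fixed multiple of $\log(\iota dH(K+n)/\zeta)$. We say that an event holds \emph{with high probability} if it fails with probability at most $\exp(-\iota/16)$ times a fixed polynomial in $\iota,d,H,K,n$. We use a bounded number of such events, so they hold together with probability at least $1-\zeta$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Let $\cF_h$ consist of all functions of the following forms that the algorithm can produce on any input:
\[
\frac{\oV_{h+1}^k}{H_h},\quad\frac{\uV_{h+1}^k}{H_h},\quad\frac{(\oV_{h+1}^k)^2}{H_h^2},\quad\frac{(\oV_{h+1}^k-\uV_{h+1}^k)^2}{H_h^2},\quad\frac{\oV_{h+1}^k-V_{h+1}^k}{\eta H_h},\quad\frac{\oV_{h+1}^{k'}-\oV_{h+1}^k}{H_h}\ \ (k'\le k).
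\]
The initial reference $\oV^0$ is included. This is a deterministic class of $[0,1]$-valued functions. Define
\[
v_h^k=\bigl(\Var_h\oV_{h+1}^k+N\,\PP_h(\oV_{h+1}^k-\uV_{h+1}^k)^2\bigr)(s_h^k,a_h^k),\qquad\delta_h^k=Q_h^k-\BB_hV_{h+1}^k.
\]
A \emph{group} at step $h$ is the set of all episodes that share one value of $e_h^k$. The following four lemmas are proved in \S\ref{sec:aux}.

\begin{lemma}[Pooled Regression]\label{lem:pool}
With high probability, for all $k,h$ and $f\in\cF_h$,
\begin{equation}\label{eq:pool}
\|\widehat\theta_h^k-\theta_h\|_{\Lambda_h^k}\le\beta/2,\qquad\|\widehat\mu_h^kf-\mu_hf\|_{\Lambda_h^k}\le\beta/2.
\end{equation}
On this event, $\uV_h^k\le V_h^*\le\oV_h^k$ and
\begin{gather}
0\le\oQ_h^k-\BB_h\oV_{h+1}^k\le3\beta H_hb_h^k,\qquad0\le\BB_h\uV_{h+1}^k-\uQ_h^k\le2\beta H_hb_h^k,\label{eq:sand}\\
0\le\widehat v_h^k-v_h^k\le8N\beta H_h^2\,b_h^k(s_h^k,a_h^k).\label{eq:vhat}
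\end{gather}
\end{lemma}

\begin{lemma}[Hints]\label{lem:hint}
The algorithm never runs out of batches, and $K\sum_he_h^k\lesssim B$ for every $k$. For each $h$, the radii $e_h^k$ lie in a set of at most $\iota$ values determined by the pilot sample. With high probability, $\hR\le2\cR$ and
\[
\|g_h^k-\Pi_h(\theta_h+\mu_h\oV_{h+1}^k)\|\le e_h^k\qquad\text{for all }k,h.
\]
\end{lemma}

\begin{lemma}[Potentials]\label{lem:pot}
For every $h$ and every group $\cT$ at step $h$,
\[
\sum_{k=1}^Kb_h^k(s_h^k,a_h^k)^2\le\iota(m_h+Kt_h^2),\qquad\sum_{k\in\cT}\frac{\|\psi_h^k\|^2_{(\Sigma_h^k)^{-1}}}{(\sigma_h^k)^2}\le\iota\bar m_h.
\]
\end{lemma}

\begin{lemma}[Bellman Error]\label{lem:bell}
With high probability, for all $k,h$ and at all state-action pairs,
\[
0\le\delta_h^k\le8\iota\sqrt{\bar m_h}\,\|\psi_h\|_{(\Sigma_h^k)^{-1}}+\frac{2H_hb_h^k}{\sqrt H}+\frac{3\beta^2}{\eta}(H_hb_h^k)^2.
\]
\end{lemma}

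\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the events of these lemmas. Let $\EE_k$ denote expectation given the observational data, the episodes before $k$, and $s_1^k$. Inside sums, $\delta_h^k$ and $b_h^k$ are evaluated at $(s_h^k,a_h^k)$.

Since $\delta_h^k\ge0$, backward induction gives $V_h^k\ge V_h^*$. Since $\pi^k$ is greedy, telescoping gives
\[
\Reg\le\sum_k(V_1^k-V_1^{\pi^k})(s_1^k)=\sum_k\EE_k\sum_h\delta_h^k=:S.
\]
As $\hR\le2\cR$, it suffices to show that $S\lesssim B$.

If $m_h=0$, then $\Pi_h=I$. In that case $\|\psi_h\|_{(\Sigma_h^k)^{-1}}\le e_h^k$ and $b_h^k\le t_h$ everywhere. If $M=0$, we thus have $\delta_h^k\lesssim e_h^k+H_ht_h+\kappa H_h^2t_h^2$ everywhere, and summing proves the claim. From now on $M\ge1$, so that $\kappa\le\kappa M^2\le B$.

\vskip4pt\noindent{\bf Step 1: Sum of the bonuses.}
Lemma \ref{lem:pot} and the Cauchy--Schwarz inequality give
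\begin{equation}\label{eq:sumb}
\sum_{k,h}(H_hb_h^k)^2\lesssim M^2+K\sum_hH_h^2t_h^2\le\hR^2/K,\qquad\sum_{k,h}H_hb_h^k\lesssim\sqrt H\,\hR.
\end{equation}
Fix a step with $m_h\ge1$ and a group $\cT$ with radius $e$. Let $A=\sum_{k\in\cT}\|\psi_h^k\|_{(\Sigma_h^k)^{-1}}$. By Cauchy--Schwarz, Lemma \ref{lem:pot} and \eqref{eq:sigma},
\[
A^2\le\iota m_h\Bigl(\sum_{k\in\cT}(1+\widehat v_h^k)+|\cT|^2e^2/m_h^2+NH_hA\Bigr).
\]
Solving this quadratic inequality yields
\[
\sqrt{m_h}\,A\lesssim m_h\Bigl(\sum_{k\in\cT}(1+\widehat v_h^k)\Bigr)^{1/2}+|\cT|e+NH_hm_h^{3/2}.
\]
We sum over the at most $\iota$ groups and over $h$. A step with $m_h=0$ contributes at most $\sum_ke_h^k$. Let $\cV=\sum_{k,h}(1+\widehat v_h^k)/H_h^2$. Cauchy--Schwarz over $h$, Lemmas \ref{lem:hint} and \ref{lem:bell}, and \eqref{eq:sumb} then give
\[
\sum_{k,h}\delta_h^k\lesssim M\sqrt{\cV}+\sum_{k,h}e_h^k+NM^2+B\lesssim M\sqrt{\cV}+B.
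\]
Apply Lemma \ref{lem:conv} to $\sum_h\clip(\delta_h^k;0,H)$ and to $\sum_hH_hb_h^k$. Both lie in $[0,H^2]$, and the clipping is inactive on our event. With high probability,
\begin{equation}\label{eq:S}
S\lesssim M\sqrt{\cV}+B,\qquad S':=\sum_k\EE_k\sum_hH_hb_h^k\lesssim\sqrt H\,\hR+H^2.
\end{equation}

\vskip4pt\noindent{\bf Step 2: Sum of the variances.}
Fix $k$ and $h$. By \eqref{eq:sand}, $\PP_j\oV_{j+1}^k(s,a)\le\oV_j^k(s)$ for all $j,s,a$. Thus $X_j=H_h-\oV_j^k(s_j^k)$, $j\ge h$, is a submartingale with values in $[0,H_h]$. Its conditional second moment at step $j+1$ is at least $X_j^2+\Var_j\oV_{j+1}^k$. Hence $\EE_k\sum_{j\ge h}\Var_j\oV_{j+1}^k\le H_h^2$. Applying this on each dyadic range of $H_h$ gives
\[
\EE_k\sum_h\Var_h\oV_{h+1}^k/H_h^2\le4(1+\log_2H).
\]
Next, $0\le\uV^k\le V^k\le\oV^k$, and the clipping in \eqref{eq:Q} implies
\[
(\oV_{h+1}^k-\uV_{h+1}^k)^2\le2\eta^2H_h^2+2H_h(V_{h+1}^k-\uV_{h+1}^k).
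\]
Greediness and \eqref{eq:sand} give
\[
(V_h^k-\uV_h^k)(s_h^k)\le(Q_h^k-\uQ_h^k)(s_h^k,a_h^k)\le\PP_h(V_{h+1}^k-\uV_{h+1}^k)(s_h^k,a_h^k)+\delta_h^k+2\beta H_hb_h^k.
\]
Unrolling shows that $\sum_k\EE_k(V_h^k-\uV_h^k)(s_h^k)\le S+2\beta S'$ for each $h$. Since $N\eta^2H\le1$ and $\sum_h1/H_h\le\iota$, these bounds combine to
\[
\sum_k\EE_k\sum_hv_h^k/H_h^2\lesssim K+NS+N\beta S'.
\]
Now apply Lemma \ref{lem:conv} to $\sum_hv_h^k/H_h^2\in[0,2NH]$. Together with $\sum_hH_h^{-2}\le2$, \eqref{eq:vhat}, \eqref{eq:sumb} and \eqref{eq:S}, it gives, with high probability,
\[
\cV\lesssim K+NS+\kappa\hR+N\beta H^2.
\]

\vskip4pt\noindent{\bf Step 3: Conclusion.}
We have $M\sqrt K\le\hR$, $M(\kappa\hR)^{1/2}\le\hR+\kappa M^2$, and $MH\sqrt{N\beta}\lesssim\kappa M^2$. Substituting the bound on $\cV$ into \eqref{eq:S} gives $S\lesssim B+M\sqrt{NS}$. Therefore $S\lesssim B+NM^2\lesssim B$.
\end{proof}

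\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\begin{proof}
{\bf Parameters.}
Let $d'=d-3$, and let $\cR'$ be the value of \eqref{eq:R} for the array $(\lambda_{h,i})_{i\le d'}$. Then $\cR\le2\cR'$. To see this, take a minimizer for $\cR'$ and replace each $m_h=d'$ by $d\le2d'$. At the other steps, the three extra eigenvalues multiply $\sum_{i>m_h}1/\lambda_{h,i}$ by at most four.

Apply Lemma \ref{lem:dual} to $\cR'$ and scale its vectors down by a common factor. We obtain nonnegative vectors $x_h\in\RR^{d'}$ and $y\in\RR^H$ of norm at most one such that
\[
\rho_{h,i}=\min\Bigl\{\frac{x_{h,i}}{\sqrt{\lambda_{h,i}}},\frac{y_h}{\sqrt K}\Bigr\}\qquad\text{satisfies}\qquad\sum_{h,i}H_h\rho_{h,i}=\min\Bigl\{\frac{\cR}{4K},1\Bigr\}.
\]
Let $c_0=1/64$. Set $p_h=(y_h^2+\sum_i\rho_{h,i})/8$ and $\vartheta_{h,i}=c_0\rho_{h,i}/x_{h,i}$, with $0/0=0$ here and below. Then $\sum_hp_h\le1/4$ and $\vartheta_{h,i}\le c_0/\sqrt{\lambda_{h,i}}\le c_0$.

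\vskip4pt\noindent{\bf Instances.}
The instances are indexed by $\varsigma\in\{\pm1\}^{H\times d'}$. The states are $o,+,-$, and all episodes start at $o$. Let $\mathbf 1_s$ be the point mass at $s$. Every feature has the form $\phi_h=(q,z)/\sqrt2$, where $q$ is a probability vector on the states and $z\in\RR^{d'}$ has norm at most one. Let
\[
\mu_h=\sqrt2\,\Bigl(\mathbf 1_o,\ \mathbf 1_+,\ \mathbf 1_-,\ \bigl(\varsigma_{h,i}\vartheta_{h,i}(\mathbf 1_+-\mathbf 1_-)\bigr)_{i\le d'}\Bigr).
\]
The next state then has law $q+(\sum_iz_i\varsigma_{h,i}\vartheta_{h,i})(\mathbf 1_+-\mathbf 1_-)$. Also $\sum_i\|\mu_{i,h}\|_1^2\le6+8c_0^2d\le d$.

An action consists of a key in $[4H]$ and a vector $\mathbf a\in\{\pm1\}^{d'}$. The observed confounder $u_h$ is independent of the state. It consists of a uniform key in $[4H]$ and an independent pair $(q',z')$, drawn as follows.
\begin{itemize}
\item With probability $1/2$, $z'=0$ and $q'$ is a point mass at a uniformly random state.
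\item Otherwise $q'=(0,\frac12,\frac12)$. In this case $z'$ equals each signed basis vector $\pm\mathbf e_i$ with probability $2(\lambda_{h,i}-1)/n$, and equals zero with the remaining probability.
\end{itemize}
The feature does not depend on $\varsigma$. It is given by
\[
(q,z)=\begin{cases}
(q',z')&\text{if the two keys agree},\\
(\mathbf 1_s,0)&\text{if they differ and the state is }s\in\{+,-\},\\
\bigl((1-p_h,\frac{p_h}2,\frac{p_h}2),\,(x_{h,i}\mathbf a_i)_i\bigr)&\text{if they differ and the state is }o.
\end{cases}
\]
The perturbation of $q$ is at most $c_0$ in the first case, and at most $c_0\sum_i\rho_{h,i}\le p_h/8$ in the last. So all transition laws are valid.

The full confounder $w_h$ consists of $u_h$ and an independent uniform variable that generates the next state. The reward is the indicator of $s_{h+1}=+$, which is a function of $(s_h,a_h,w_h)$. Thus $\theta_h=\mu_h(\{+\})$, and $\|\theta_h\|\le\sqrt d$. The behavior policy copies the key of $u_h$ and plays a fixed $\mathbf a$. It depends on $w_h$ only through $u_h$, so Assumption \ref{as:back} holds.

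Offline, the feature is always $(q',z')/\sqrt2$. By the symmetry of $z'$, the matrix $nC_h$ is block diagonal. Its first block is at least $(n/12)I$, and its second block is $\mathrm{diag}(\lambda_{h,i}-1)_{i\le d'}$. Since $\lambda_{h,d}\le1+n/12$, every instance lies in $\mathfrak M(\lambda)$.

\vskip4pt\noindent{\bf Regret.}
Online, the keys agree with probability $1/(4H)$ under every action. Given agreement, the next state has law $\EE q'$, whatever the state, the action and $\varsigma$. Hence all actions are equivalent at $+$ and at $-$. The gap $W_h=1+V_{h+1}^*(+)-V_{h+1}^*(-)$ satisfies $W_H=1$ and $W_h=1+(1-\frac1{4H})W_{h+1}$, so $W_h\ge3H_h/4$. It follows that
\[
V_h^*(o)-Q_h^*(o,a)=2c_0\Bigl(1-\frac1{4H}\Bigr)W_h\sum_{i:\,\mathbf a_i\ne\varsigma_{h,i}}\rho_{h,i}\ge c_0H_h\sum_{i:\,\mathbf a_i\ne\varsigma_{h,i}}\rho_{h,i}.
\]
Every policy is at $o$ at step $h$ with probability at least $1-\frac14-\sum_jp_j\ge\frac12$. The regret of a policy is the expected sum of the gaps $V_h^*-Q_h^*$ along its trajectory. Therefore
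\begin{equation}\label{eq:assouad}
\EE_\varsigma[\Reg]\ge\frac{c_0}2\sum_{k,h,i}H_h\rho_{h,i}\,\EE_\varsigma\bigl[\pi_h^k(\mathbf a_i\ne\varsigma_{h,i}\mid o)\bigr].
\end{equation}

\vskip4pt\noindent{\bf Information.}
Let $\varsigma$ and $\varsigma'$ differ only at one index $(h,i)$ with $\rho_{h,i}>0$. We bound the KL divergence between the laws of all observations, using the chain rule and $\mathrm{KL}\le\chi^2$.

Offline, only step-$h$ transitions with $z'=\pm\mathbf e_i$ contribute. Their expected number is $2(\lambda_{h,i}-1)$, and each contributes at most $32\vartheta_{h,i}^2$. The total is at most $64c_0^2$.

Online, only step-$h$ transitions from $o$ contribute. By convexity of KL, each contributes at most the divergence given that the keys differ. This is at most $2(2c_0\rho_{h,i})^2/(p_h/4)\le256c_0^2/K$, because $\rho_{h,i}^2\le8p_h/K$.

The total divergence is thus at most $320c_0^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the expectations in the $(k,h,i)$ term of \eqref{eq:assouad} under $\varsigma$ and $\varsigma'$ sum to at least $1/2$. Averaging over $\varsigma$ gives expected regret at least $(c_0/8)K\sum_{h,i}H_h\rho_{h,i}\ge2^{-11}\min\{\cR,K\}$.
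\end{proof}

\subsection{Proofs of Proposition \ref{prop:cmp} and Corollary \ref{cor:safe}}\label{pf:cmp}

\begin{proof}[Proof of Proposition \ref{prop:cmp}]
Take $x_h$ and $y$ from Lemma \ref{lem:dual}. We use $y_h\le1$, Cauchy--Schwarz, and $\min\{u,1\}\le2\log(1+u)$ to get
\[
\cR\le2H\sqrt K\sum_{h,i}\min\bigl\{Kx_{h,i}^2/\lambda_{h,i},1\bigr\}^{1/2}\le H\sqrt{8dK}\sum_h\Bigl(\sum_i\log(1+Kx_{h,i}^2/\lambda_{h,i})\Bigr)^{1/2}.
\]
In the definition of $\overline\Delta_H$, choose $A=K\,\mathrm{diag}(x_{h,i}^2)_i$ in an eigenbasis of $C_h$. This gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:safe}]
First run DOVI \cite[Algorithm 1]{wyw}, with truncation level $H_h$, using only the pilot sample as observational data. Its bonus $\Gamma_h^k$ is $\beta'$ times the square root of the increment in the log-determinant of its Gram matrix, where $\beta'\lesssim dH$. By \cite[Lemma A.2]{wyw}, its Bellman errors lie in $[0,2\Gamma_h^k]$ everywhere with probability at least $1-2\zeta$.

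Let $X$ be the running sum of $\min\{\Gamma_h^k(s_h^k,a_h^k),H\}$ in this phase. After the first episode in which $X>B$, start Algorithm \ref{alg} afresh, tuned for $K$ episodes, and use it for the remaining ones. The threshold $B$ is computable from the pilot sample.

At the end of the first phase, $X\le B+H^2$. By telescoping and Lemma \ref{lem:conv}, the regret of this phase is $\lesssim X+H^2$. The first phase opens no batch, so the proof of Theorem \ref{thm:upper} applies to the second phase and bounds its regret by $\lesssim B$. The second phase occurs only if $X>B$. Hence $\Reg\lesssim\min\{B,X\}+H^2$.

It remains to bound $X$. Let $G_h^0=I+\sum_{i\le n_0}\phi_h^i(\phi_h^i)^\top$. Cauchy--Schwarz gives
\[
X\le\beta'\sqrt K\sum_h\bigl(\log\det(I+(G_h^0)^{-1}A_h)\bigr)^{1/2}.
\]
By Lemma \ref{lem:chern}, with high probability $G_h\preceq2(nC_h+\iota I)\preceq8\Lambda_h^1\preceq8\iota G_h^0$. Since $\log(1+8\iota u)\le8\iota\log(1+u)$ for $u\ge0$, we conclude that $X\lesssim\Delta_H\sqrt{d^3H^3T}$.
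\end{proof}

\section{Proof of Auxiliary Result}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:pool}}\label{pf:pool}

\begin{proof}
{\bf Covering.}
Each of $\oQ_h^k$, $\uQ_h^k$ and $Q_h^k$ is built by minima, maxima and fixed shifts from at most $L+1$ functions of the form
\[
\psi_h^\top\omega\pm(\|A\psi_h\|+\|A'\psi_h\|),\qquad\omega\in\RR^d,\quad A,A'\in\RR^{d\times d}.
\]
On every input, these parameters are bounded by a fixed polynomial in $\iota,d,H,K,n$. Indeed, all responses are bounded by $H$, $\Lambda_h^k\succeq I$, $\Sigma_h^k\succeq I/(dH^2)$ and $\sigma_h^k\ge1$. Moreover, $e_h^k\ge t_h\ge(n+\iota)^{-1/2}$ when $m_h<d$.

The members of $\cF_h$ are Lipschitz in these $O(Ld^2)$ parameters in the supremum norm, with a polynomial constant. Let $\varepsilon=1/(2dH^2(K+n))$. It follows that $\cF_h$ contains an $\varepsilon$-net $\mathcal N_h$ with
\[
\log|\mathcal N_h|=O\bigl(Ld^2\log(\iota dH(K+n))\bigr)\le N/16.
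\]

\noindent{\bf Concentration.}
Order the step-$h$ samples with the pilot trajectories first, and reveal the batches just before the online episodes. Let $x_l$ denote the features, and let $\xi_l(f)$ be the response $f(s_{h+1})$ minus $x_l^\top\mu_hf$. For fixed $f$, these are martingale differences by \eqref{eq:lin}. We have
\[
\Lambda_h^k(\widehat\mu_h^kf-\mu_hf)=\sum_lx_l\xi_l(f)-\iota\mu_hf.
\]
Apply Lemma \ref{lem:aps} with $x=N/4$ and take a union bound over $h$ and $\mathcal N_h$. This bounds the $(\Lambda_h^k)^{-1}$-norm of the sum by $\sqrt N$ on the net. Passing to $\cF_h$ adds at most $2\varepsilon(n+K)\le1$. The last term adds at most $\sqrt{\iota d}$. The total is at most $3\sqrt N=\beta/2$. The same argument applies to the rewards, which proves \eqref{eq:pool}.

\vskip4pt\noindent{\bf Consequences.}
For $V\in\{\oV_{h+1}^k,\uV_{h+1}^k\}$, \eqref{eq:pool} gives $|\widehat\BB_h^kV-\BB_hV|\le\beta H_hb_h^k$. Since $\BB_hV\in[0,H_h]$, the bounds for $\uQ$ follow.

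The lower bound for $\oQ$ follows by induction on $k$. It holds for $k=0$. In \eqref{eq:ref}, the new estimate is at least $\BB_h\oV_{h+1}^k$, and $\oQ_h^{k-1}\ge\BB_h\oV_{h+1}^{k-1}\ge\BB_h\oV_{h+1}^k$.

For the upper bound, let the current epoch start at $k'$. Then $\oQ_h^k-\BB_h\oV_{h+1}^k\le2\beta H_hb_h^{k'}$. Since $\Lambda_h^k\succeq\Lambda_h^{k'}$ and the determinant has at most doubled, $\Lambda_h^k\preceq2\Lambda_h^{k'}$. So $b_h^{k'}\le\sqrt2\,b_h^k$, which proves \eqref{eq:sand}. Backward induction then gives $\uV_h^k\le V_h^*\le\oV_h^k$.

Finally, the errors of the first three terms of $\widehat v_h^k$ are at most $1$, $2$ and $N$ times $\beta H_h^2b_h^k$, respectively. Their sum is at most the fourth term, which proves \eqref{eq:vhat}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hint}}

\begin{proof}
{\bf Deterministic claims.}
The quantity $D(U^j)\in[0,1]$ never increases. For $j<J$, it falls by more than $2^{-j}$ whenever level $j$ is selected. So this level is selected fewer than $2^j$ times. Level $J$ is selected at most $L\le2^J$ times. The batches therefore suffice.

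After every update, $U^J=\oV^k$ and
\begin{equation}\label{eq:inv}
D(U^{j-1}-U^j)\le2^{1-j}\qquad\text{for all }j\in[J].
\end{equation}
At the selected level this holds by minimality, or because $D\le1$ if $j=1$. At smaller indices the difference is unchanged, and at larger indices it is zero. By \eqref{eq:inv} and Jensen's inequality,
\[
\sum_hH_ht_h\sqrt{2^jD_{h,j}}\le\sqrt2\sum_hH_ht_h\qquad\text{for }j=0,\dots,J.
\]
Also $K\sum_hH_ht_h^2\le\hR^2/K$. Hence $K\sum_he_h^k\lesssim B$. The ratio of \eqref{eq:rad} to $t_h$ lies between $1$ and a fixed polynomial in $\iota,d,H$. This leaves at most $\iota$ possible powers of two.

\vskip4pt\noindent{\bf Pilot event.}
Fix $h$. Write $\Lambda=\Lambda_h^1$ and $\Omega=n_0C_h+\iota I$, and drop the index $h$ from $Z,\Pi,t,\phi$. With high probability, \eqref{eq:pool} holds for $k=1$, and
\begin{gather}
\Omega\preceq2\Lambda,\qquad\Bigl\|\sum_{i\le n_0}\bigl(\phi^i(\phi^i)^\top-C_h\bigr)\Omega^{-1/2}\Bigr\|_{\rm F}\le4\sqrt{d\iota},\label{eq:p1}\\
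n_0\EE[f(s_{h+1})\phi\phi^\top]\preceq2\sum_{i\le n_0}f(s_{h+1}^i)\phi^i(\phi^i)^\top+2NI\qquad\text{for all }f\in\cF_h.\label{eq:p2}
\end{gather}
The first inequality is Lemma \ref{lem:chern} with $x=\iota$. The second is Lemma \ref{lem:bern} with $v=d$, $R=2/\sqrt\iota$ and $x=\iota$. For \eqref{eq:p2}, apply Lemma \ref{lem:chern} with $x=N$ to each member of $\mathcal N_h$. Passing to $\cF_h$ adds at most $3n\varepsilon I\preceq NI$.

These events depend only on the pilot sample. They imply $\Lambda\succeq(I+nC_h)/4$ for all $h$, and so $\hR\le2\cR$.

\vskip4pt\noindent{\bf One batch.}
Consider a batch of level $j$ at the moment it is opened. Neither the algorithm nor the environment has used it before. Given the history up to that moment, its trajectories are therefore i.i.d.\ with the observational law, and the response $y\in[0,H_h]$ is a fixed function of the trajectory. We condition on this history and assume the pilot event.

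By \eqref{eq:lin}, $\EE[y\mid\phi]=\phi^\top\omega$. Here $\omega=\theta_h+\mu_h\oV_{h+1}^0$ if $j=0$, and $\omega=\mu_h(U_{h+1}^{j-1}-U_{h+1}^j)$ otherwise. By \eqref{eq:pool}, the pilot error $\chi=\omega-\widetilde\omega$ satisfies $\|\chi\|_\Lambda\le\beta H_h$. We claim that, with conditional probability at least $1-2\exp(-\iota)$,
\begin{equation}\label{eq:batch}
\|g_{h,j}-\Pi\omega\|\le3\iota H_ht\sqrt{2^jD_{h,j}}+9\iota^2L\beta H_ht^2.
\end{equation}
We will use $Z\Lambda=\Pi$, $\|Z\|\le t^2$, $\tr Z^2\le t^4$ and $2^j\le2L$.

If $\ell_j=0$, then $n_0\le(J+1)2^j\le2\iota L$. The error is $\|Z\Lambda\chi\|\le t^2\sqrt{n_0+\iota}\,\beta H_h$, which satisfies \eqref{eq:batch}.

Otherwise $n_0/\ell_j\le4(J+1)2^j\le\iota2^j$. Let $X=Z\phi(y-\phi^\top\widetilde\omega)$, so that $\EE X=ZC_h\chi$. The bias of \eqref{eq:corr} is $Z(n_0C_h-\Lambda)\chi$. By \eqref{eq:p1}, its norm is at most
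\[
t^2\bigl(4\sqrt{d\iota}\,\|\chi\|_\Omega+\iota\|\chi\|\bigr)\le7\sqrt{d\iota}\,\beta H_ht^2.
\]
Next, $\|X\|\le2\beta H_ht^2$. Since $\Var(y\mid\phi)\le H_h\EE[y\mid\phi]$,
\[
n_0\EE\|X\|^2\le H_h\,n_0\EE\bigl[\|Z\phi\|^2y\bigr]+t^4\|\chi\|_\Omega^2.
\]
For $j\ge1$, apply \eqref{eq:p2} to $y/H_h$, multiply by $Z$ on both sides, and take the trace. This gives
\[
n_0\EE\bigl[\|Z\phi\|^2y\bigr]\le2H_h(t^2D_{h,j}+Nt^4).
\]
For $j=0$, the same bound follows from $y\le H_h$ and $\Omega\preceq2\Lambda$. Therefore $n_0\EE\|X\|^2\le2H_h^2(t^2D_{h,j}+2\beta^2t^4)$. Apply Lemma \ref{lem:bern} to the vectors $(n_0/\ell_j)(X^i-\EE X)$ with
\[
v=2\iota2^jH_h^2(t^2D_{h,j}+2\beta^2t^4),\qquad R=4\iota2^j\beta H_ht^2,\qquad x=\iota.
\]
Adding the bias proves \eqref{eq:batch}.

\vskip4pt\noindent{\bf All batches.}
Take a union bound over the $H$ steps and the at most $4L$ batches. A vector $g_{h,j}$ and its target change only at the same updates. When $g_{h,j}$ is set to zero, its target is zero. So \eqref{eq:batch} holds for every level at all times. Since $\oV^k=U^0-\sum_{j\ge1}(U^{j-1}-U^j)$, summing over $j$ and using $9(J+1)\le\iota$ bounds the error of $g_h^k$ by \eqref{eq:rad}.
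\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}

\begin{proof}
Let $W\succ0$, $W_l=W+\sum_{i<l}x_ix_i^\top$ and $A=\sum_lx_lx_l^\top$. Suppose that $\|x_l\|_{W_l^{-1}}\le1$ for all $l$. We use $u\le2\log(1+u)$ on $[0,1]$, the matrix determinant lemma, and Hadamard's inequality in an eigenbasis of $W$. They give
\begin{equation}\label{eq:had}
\sum_l\|x_l\|_{W_l^{-1}}^2\le2\log\frac{\det(W+A)}{\det W}\le2\sum_{i=1}^d\log\Bigl(1+\frac{A_{ii}}{W_{ii}}\Bigr).
\end{equation}
For the first claim, take $W=\Lambda_h^1$ and $x_k=\psi_h^k$. The kernel of $\Pi_h$ contributes at most $2m_h\log(1+K)$ to \eqref{eq:had}. Its range contributes at most $2Kt_h^2$.

For the second claim, let $e$ and $\alpha$ be the values of $e_h^k$ and $\alpha_h^k$ on the group. Take $W=I/(dH_h^2)+\alpha\Pi_h$ and $x_k=\psi_h^k/\sigma_h^k$. The last term of \eqref{eq:sigma} gives
\[
\|x_k\|^2_{(\Sigma_h^k)^{-1}}\le\frac{\|\psi_h^k\|_{(\Sigma_h^k)^{-1}}}{NH_h}\le\frac{\sqrt d}N\le1.
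\]
The kernel of $\Pi_h$ contributes at most $2m_h\log(1+dH^2K)$. If $m_h<d$, the third term of \eqref{eq:sigma} gives $\tr A\le\sum_{l\le K}\bar m_h^2/(le^2)$. So the range contributes at most $2\tr A/\alpha\le2\bar m_h(1+\log K)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bell}}

\begin{proof}
Fix $h$. We first show that, with high probability, for all $k$,
\begin{equation}\label{eq:conf}
\|\omega_h^k-\omega\|_{\Sigma_h^k}\le4\iota\sqrt{\bar m_h},\qquad\text{where }\omega=\theta_h+\mu_h\oV_{h+1}^k.
\end{equation}
Define
\[
\xi_\tau=r_h^\tau+\oV_{h+1}^\tau(s_{h+1}^\tau)-\BB_h\oV_{h+1}^\tau(s_h^\tau,a_h^\tau),\qquad\xi'_\tau(f)=f(s_{h+1}^\tau)-\PP_hf(s_h^\tau,a_h^\tau).
\]
By \eqref{eq:wls},
\begin{equation}\label{eq:dec}
\Sigma_h^k(\omega_h^k-\omega)=\alpha_h^k(g_h^k-\Pi_h\omega)-\frac{\omega}{dH_h^2}
+\sum_{\tau\in\cT_h^k}\frac{\psi_h^\tau\xi_\tau}{(\sigma_h^\tau)^2}
-\sum_{\tau\in\cT_h^k}\frac{\psi_h^\tau\,\xi'_\tau(\oV_{h+1}^\tau-\oV_{h+1}^k)}{(\sigma_h^\tau)^2}.
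\end{equation}
We bound each term in the $(\Sigma_h^k)^{-1}$-norm. The hint lies in the range of $\Pi_h$. By Lemma \ref{lem:hint}, the first term is thus at most $(\alpha_h^k)^{1/2}e_h^k\le\sqrt{\bar m_h}$. The second is at most $\|\omega\|/(\sqrt dH_h)\le1$.

\vskip4pt\noindent{\bf A martingale bound.}
Condition on all observational data, and fix a possible value of the radius. Whether episode $\tau$ belongs to its group is determined before $(r_h^\tau,s_{h+1}^\tau)$ is drawn. So are $\psi_h^\tau$, $\sigma_h^\tau$, $v_h^\tau$ and $\widehat v_h^\tau$. Let $\epsilon_\tau$ be martingale differences with $|\epsilon_\tau|\le H_h$ and conditional variance at most $a(\sigma_h^\tau)^2$.

Along the group, consider the partial sums of $\psi_h^\tau\epsilon_\tau/(\sigma_h^\tau)^2$, each multiplied by the inverse square root of the updated matrix $\Sigma$. Since $\Sigma$ increases, this process has the form in Lemma \ref{lem:bern}, with contractions $\Sigma_{\rm new}^{-1/2}\Sigma_{\rm old}^{1/2}$. By \eqref{eq:sigma}, its martingale increments have norm at most $1/N$. By Lemma \ref{lem:pot}, their conditional second moments sum to at most $a\iota\bar m_h$. Hence, with probability at least $1-2\exp(-x)$, for all $k$ in the group,
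\begin{equation}\label{eq:mart}
\Bigl\|\sum_{\tau\in\cT_h^k}\frac{\psi_h^\tau\epsilon_\tau}{(\sigma_h^\tau)^2}\Bigr\|_{(\Sigma_h^k)^{-1}}\le2\sqrt{a\iota\bar m_hx}+\frac xN.
\end{equation}
In both applications below, we multiply $\epsilon_\tau$ by the predictable indicator of $v_h^\tau\le\widehat v_h^\tau$. On the event of Lemma \ref{lem:pool}, all these indicators equal one. We also take a union bound over the possible radii.

For the third term of \eqref{eq:dec}, use $\epsilon_\tau=\xi_\tau$, $a=2$ and $x=\iota$. This gives the bound $2\iota\sqrt{2\bar m_h}+1$.

For the fourth term, define for each $f\in\mathcal N_h$ the predictable function
\[
f_\tau=\clip\bigl(\oV_{h+1}^\tau-H_hf;\ 0,\ |\oV_{h+1}^\tau-\uV_{h+1}^\tau|\bigr).
\]
The conditional variance of $\xi'_\tau(f_\tau)$ is at most $v_h^\tau/N$. Use \eqref{eq:mart} with $\epsilon_\tau=\xi'_\tau(f_\tau)$, $a=1/N$ and $x=N$. A union bound over $\mathcal N_h$ gives the bound $2\sqrt{\iota\bar m_h}+1$ for every $f$ in the net.

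Now choose $f$ within $\varepsilon$ of $\oV_{h+1}^k/H_h$. For $\tau<k$, monotonicity and Lemma \ref{lem:pool} give
\[
0\le\oV_{h+1}^\tau-\oV_{h+1}^k\le\oV_{h+1}^\tau-\uV_{h+1}^\tau.
\]
So $f_\tau$ is within $H\varepsilon$ of $\oV_{h+1}^\tau-\oV_{h+1}^k$. The replacement changes the norm by at most $\sqrt dH\cdot2KH\varepsilon\le1$. Adding the four bounds proves \eqref{eq:conf} for large $\iota$.

\vskip4pt\noindent{\bf Bellman error.}
By \eqref{eq:pool}, $|(\widehat\PP_h^k-\PP_h)(\oV_{h+1}^k-V_{h+1}^k)|\le\eta\beta H_hb_h^k$. Together with \eqref{eq:conf} and $\eta\beta=H^{-1/2}$, this gives
\[
0\le F_h^k-\BB_hV_{h+1}^k\le8\iota\sqrt{\bar m_h}\,\|\psi_h\|_{(\Sigma_h^k)^{-1}}+2H_hb_h^k/\sqrt H.
\]
Also $\oQ_h^k\ge\BB_h\oV_{h+1}^k\ge\BB_hV_{h+1}^k$. Hence $Q_h^k\ge\min\{F_h^k,\oQ_h^k\}\ge\BB_hV_{h+1}^k$.

In the other direction, $Q_h^k\le\max\{F_h^k,\oQ_h^k-\eta H_h\}$. We have $\oV_{h+1}^k\le V_{h+1}^k+\eta(H_h-1)$. By \eqref{eq:sand},
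\[
\oQ_h^k-\eta H_h-\BB_hV_{h+1}^k\le3\beta H_hb_h^k-\eta\le\frac{(3\beta H_hb_h^k)^2}{4\eta}.
\]
The two upper bounds together prove the lemma.
\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}[Dual Form of $\cR$]\label{lem:dual}
There are nonnegative vectors $x_1,\dots,x_H\in\RR^d$ and $y\in\RR^H$, each of norm at most one, such that
\[
K\sum_{h,i}H_h\min\bigl\{x_{h,i}/\sqrt{\lambda_{h,i}},\ y_h/\sqrt K\bigr\}\ge\cR(\lambda)/2.
\]
\end{lemma}
\begin{proof}
Write each minimum as $\min\{u,v\}=\min_{a\in[0,1]}((1-a)u+av)$. By the minimax theorem, the largest value of the left-hand side equals
\[
\min_{a\in[0,1]^{H\times d}}\Biggl\{K\sum_hH_h\Bigl(\sum_i\frac{(1-a_{h,i})^2}{\lambda_{h,i}}\Bigr)^{1/2}+\Bigl(K\sum_hH_h^2\Bigl(\sum_ia_{h,i}\Bigr)^2\Bigr)^{1/2}\Biggr\}.
\]
Given $a$, let $m_h$ be the number of indices with $a_{h,i}\ge1/2$. Then $\sum_ia_{h,i}\ge m_h/2$. The other $d-m_h$ indices contribute at least $\frac14\sum_{i>m_h}1/\lambda_{h,i}$ to the first inner sum, because the eigenvalues are increasing. So the expression is at least $\cR(\lambda)/2$.
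\end{proof}

\begin{lemma}[Self-Normalized Bound, {\cite[Theorem 1]{aps}}]\label{lem:aps}
Let $x_l$ be predictable vectors and $\xi_l$ martingale differences with $|\xi_l|\le1$. Let $W_l=W_0+\sum_{i\le l}x_ix_i^\top$ with $W_0\succ0$ fixed. For $x>0$, with probability at least $1-\exp(-x)$, for all $l$,
\[
\Bigl\|\sum_{i\le l}x_i\xi_i\Bigr\|^2_{W_l^{-1}}\le\log\frac{\det W_l}{\det W_0}+2x.
\]
\end{lemma}

\begin{lemma}[Vector Bernstein Inequality with Contractions]\label{lem:bern}
Let $Y_0=0$ and $Y_l=O_lY_{l-1}+X_l$ in a Euclidean space. Suppose that the $O_l$ are predictable linear maps of norm at most one, and that the $X_l$ are martingale differences. Suppose that $\|X_l\|\le R$ and $\sum_l\EE_{l-1}\|X_l\|^2\le v$ almost surely. For $x>0$, with probability at least $1-2\exp(-x)$, $\max_l\|Y_l\|\le2\sqrt{vx}+Rx$.
\end{lemma}
\begin{proof}
We follow the method of Pinelis \cite{pinelis}. The Hessian of $y\mapsto\cosh\|y\|$ is at most $\cosh\|y\|\cdot I$. For a centered $X$ with $\|X\|\le1$, Taylor's formula gives
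\[
\EE\cosh\|y+X\|\le\cosh\|y\|\Bigl(1+\EE\|X\|^2\int_0^1(1-u)\exp(u)\,\mathrm du\Bigr)\le\cosh\|y\|\cdot\exp(\EE\|X\|^2).
\]
Since $\|O_lY_{l-1}\|\le\|Y_{l-1}\|$, the process $\cosh(a\|Y_l\|)\exp(-a^2\sum_{i\le l}\EE_{i-1}\|X_i\|^2)$ is a supermartingale for $0<a\le1/R$. By Ville's inequality, $\max_l\|Y_l\|\le av+x/a$ with probability at least $1-2\exp(-x)$. Take $a=\min\{\sqrt{x/v},1/R\}$.
\end{proof}

\begin{lemma}[Regularized Matrix Chernoff Bound]\label{lem:chern}
Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, and let $x$ be a positive integer. With probability at least $1-2d\exp(-x/8)$,
\[
\tfrac12(\EE X+xI)\preceq X+xI\preceq2(\EE X+xI).
\]
\end{lemma}
\begin{proof}
Append $x$ copies of $I$ to the summands, and conjugate by $(\EE X+xI)^{-1/2}$. The new summands have norm at most $1/x$, and their means sum to $I$. By \cite[Theorem 1.1]{tropp}, their sum has an eigenvalue below $1/2$ with probability at most $d(2/\mathrm e)^{x/2}$. It has an eigenvalue above $2$ with probability at most $d(\mathrm e/4)^x$.
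\end{proof}

\begin{lemma}[Realized and Conditional Sums]\label{lem:conv}
Let $Y_1,\dots,Y_K\in[0,R]$ be adapted, with conditional means $\overline Y_k$ given the past. With probability at least $1-2\exp(-\iota)$,
\[
\sum_kY_k\le2\sum_k\overline Y_k+R\iota\qquad\text{and}\qquad\sum_k\overline Y_k\le2\sum_kY_k+2R\iota.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $\exp(u)\le1+2u$ and $\exp(-u)\le1-u/2$. Hence $\exp(\sum_k(Y_k-2\overline Y_k)/R)$ and $\exp(\sum_k(\overline Y_k/2-Y_k)/R)$ both have mean at most one. Markov's inequality gives the two claims.
\end{proof}

\end{document}
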